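# One Forecast for All Distributionally Robust Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust learning seeks a rule whose loss stays small over an $f$-divergence ball around the training distribution. Existing guarantees, including the Rademacher bound of Zhou and Liu (2026), concern a rule trained for one loss, one divergence and one radius. We show that with two labels, training needs none of the three. We learn a single deterministic probability forecast. Simultaneously for all Lipschitz losses, all divergences and all radii, treating this forecast as the truth gives a rule whose excess robust risk is bounded by a robust average of Rademacher complexities. For convex symmetric classes, the bound is minimax optimal up to logarithms for each divergence and radius, in the worst case over losses. For linear classifiers, Gaussian kernels and one-hidden-layer networks, it is $\tilde O(n^{-1/\max\{k_*,2\}})$ under the Cressie–Read divergence of order $k$, where $k_*=k/(k-1)$. With three labels, this universality fails. One forecast still serves the whole Cressie–Read family at the same rate. However, serving all divergences close to $\chi^2$ costs $\tilde\Theta(n^{-2/5})$ instead of $\tilde O(n^{-1/2})$, even for one loss and two hypotheses.

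## 1 Introduction

A risk score is usually trained once and then used in many places. Its users have different costs, and their populations differ from the training population in different ways. Distributionally robust learning (DRL) protects one such user. Given a distribution $P$ on $\mathcal X\times\mathcal Y$ and a *task* $\tau=(\ell,f,\rho)$, it minimizes over a class $\mathcal H$ the robust risk

$$R_\tau(P,h):=\sup_{Q\ll P}\big\{\mathbb E_Q\,\ell(h(X),Y):D_f(Q\|P)\le\rho\big\},\tag{1}$$

where $D_f(Q\|P)=\int f(dQ/dP)\,dP$. The *excess risk* of a rule $h$ is $R_\tau(P,h)-\inf_{h'\in\mathcal H}R_\tau(P,h')$.

For the Cressie–Read divergence of order $k$, Duchi and Namkoong (2021) obtain the rate $n^{-1/(k_*\vee2)}$ under sup-norm covering assumptions. Zhou and Liu (2026) replace those assumptions by Rademacher complexity, at the slower rate $n^{-1/(2k_*)}$. Aigner-Horev, Rosenberg, and Weiss (2026) give nearly tight rates for the 0–1 loss and VC classes. For general losses, the trained rule depends on $f$ and $\rho$. These describe a future shift, so the training data cannot determine them. We ask whether one can train first and choose them later, without any loss in the rate.

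**A scenario where every single rule fails.** Take no features, $P(Y=1)=0.9$, and the normalized hinge loss $(1-(2y-1)a)/2$ for $a\in[-1,1]$. The average loss is $0.5-0.4a$. If the ball contains every label distribution, the robust risk is $(1+|a|)/2$. Every action is suboptimal by at least $2/9$ for one of these two tasks. Yet the forecast $0.9$ lets each user solve their own task exactly.

With features, the conditional probability is generally not learnable. Omniprediction (Gopalan et al. 2022) shows that an imperfect forecast can still compete with $\mathcal H$ for many *average* losses. Its usual additive guarantees are too coarse for (1): overlooking an event of probability $n^{-1/2}$ can cost $n^{-1/(2k_*)}$ in robust risk.

Our contributions are as follows.

- For two labels, one deterministic forecast serves every loss, divergence and radius, and certifies the robust risk it attains (Theorem 6). For convex symmetric classes, knowing the task in advance improves the worst-case rate by at most logarithmic factors (Proposition 8).
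- For any fixed number of labels and a fixed loss, one forecast serves all Cressie–Read orders and radii with the same bound (Theorem 9).
- For three labels, no forecast does this for all divergences. We determine the rate for divergences close to $\chi^2$: it is $n^{-2/5}$ up to logarithms (Theorems 9 and 10).

## 2 Preliminaries

Let $\mathcal X$ be a standard Borel space and $\mathcal Y=\{0,\dots,K-1\}$. A *rule* is a measurable map $h:\mathcal X\to[-1,1]$, and $\mathcal H$ is a class of rules. We make the usual measurability assumptions on suprema. A *loss* is a map $\ell:[-1,1]\times\mathcal Y\to[0,1]$ that is 1-Lipschitz in its first argument. It need not be convex. The generator $f:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $f(1)=0$, and $\rho\ge0$.

The learner receives three independent samples $S_1,S_2,S_3$, each of $n\ge3$ draws from $P$. For $\delta\in(0,1/2)$, put

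$$L=\log(n/\delta),\qquad n'=\lceil n/L^5\rceil .$$

Constants $C,c>0$ depend only on $K$ and may change between occurrences.

**Forecasts.** Let $\Delta_n$ be the set of probability vectors on $\mathcal Y$ whose entries are multiples of $1/n$. A *forecast* is a function $\hat p:\mathcal X\to\Delta_n$. Its *model* $\hat P$ draws $X$ uniformly from the inputs of $S_3$, and then draws $Y\sim\hat p(X)$. A rule $h$ is *$\epsilon$-plug-in* for $\tau$ if

$$R_\tau(\hat P,h)\le\inf_{\text{all rules }h'}R_\tau(\hat P,h')+\epsilon .$$

A *post-processing* is a map $\pi:\Delta_n\to[-1,1]$. Computing $R_\tau(\hat P,\pi\circ\hat p)$ requires only the histogram of the forecast values. It requires no labels and no access to $\mathcal H$.

**The rate.** For a bounded random variable $U$, write

$$R_{f,\rho}[U]=\sup\{\mathbb E\,\xi U:\ \xi\ge0,\ \mathbb E\xi=1,\ \mathbb Ef(\xi)\le\rho\}.$$

With independent uniform signs $\varepsilon_i$, define

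$$\mathcal R_m(\mathcal H)=\sup_{x_1,\dots,x_m}\mathbb E_\varepsilon\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\varepsilon_ih(x_i),\qquad r_m=\mathcal R_m(\mathcal H)+m^{-1/2}.$$

Averaging over leave-one-out subsamples shows that $r_m$ is nonincreasing. Let $M_n$ be uniform on $\{1,\dots,n\}$, and set

$$\mathfrak R_n(f,\rho)=R_{f,\rho}[r_{M_n}],\qquad \mathfrak S_n(f,\rho)=R_{f,\rho}[M_n^{-1/2}].\tag{2}$$

Thus $\mathfrak R_n$ is the robust risk of the Rademacher complexity at a random sample size, and $\mathfrak S_n\le\mathfrak R_n$.

**Divergence families.** The function $G(\alpha)=R_{f,\rho}[\mathrm{Bernoulli}(\alpha)]$ is nondecreasing and vanishes at zero. It is concave, by joint convexity of $D_f$. The Cressie–Read generator of order $k>1$ is $f_k(t)=(t^k-kt+k-1)/(k(k-1))$. For it, Hölder's inequality gives

$$R_{f_k,\rho}[U]\le c_k(\rho)\|U\|_{k_*},\qquad c_k(\rho)=(1+k(k-1)\rho)^{1/k}.\tag{3}$$

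Conditional value-at-risk (CVaR) at level $\alpha$ corresponds to $f=0$ on $[0,1/\alpha]$ and $f=\infty$ elsewhere.

Following Kusuoka (2001), we compare robust risks through CVaR. For $U\in[0,1]$ with nonincreasing rearrangement $U^*$, let

$$T_U(\alpha)=\int_0^\alpha U^*(s)\,ds=\min_\eta\{\alpha\eta+\mathbb E(U-\eta)_+\}.\tag{4}$$

The minimum is attained at some $\eta\in[0,1]$ with $\mathbb P(U>\eta)\le\alpha$.

**Lemma 1.** *Let $U,V$ take values in $[0,1]$. The following hold for every $(f,\rho)$.*

*(a) If $e_1\ge\dots\ge e_m\ge0$ and $T_U(\alpha)\le T_V(\alpha)+\alpha e_{\lceil\alpha m\rceil}$ for all $\alpha\in(0,1]$, then $R_{f,\rho}[U]\le R_{f,\rho}[V]+R_{f,\rho}[e_{M_m}]$.*

*(b) If $A\ge1$ and $\sqrt{\mathbb P(U>s)}\le\sqrt{\mathbb P(V>s)}+A/\sqrt m$ for all $s$, then $R_{f,\rho}[U]\le R_{f,\rho}[V]+CA\,\mathfrak S_m(f,\rho)$.*

*Proof.* The rearrangement inequality and conditional Jensen's inequality give $R_{f,\rho}[U]=\sup_\xi\int_0^1\xi U^*$. The supremum is over nonincreasing probability densities $\xi$ on $(0,1)$ with $\int f(\xi)\le\rho$. Each such density is a nonnegative mixture of indicators of intervals $(0,\alpha)$. Since $\alpha e_{\lceil\alpha m\rceil}\le T_{e_{M_m}}(\alpha)$, part (a) follows.

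For (b), use the minimizer for $V$ in (4) and integrate the tail bound over $[\eta,1]$. This gives

$$T_U(\alpha)-T_V(\alpha)\le\min\{\alpha,\ 2A\sqrt{\alpha/m}+A^2/m\}\le CA\alpha\lceil\alpha m\rceil^{-1/2}.$$

Now apply (a). ∎

We also use the dual form of Shapiro (2017), specialized to models.

**Lemma 2.** *For every model $\hat P$ and bounded $U$, we have $R_{f,\rho}[U]=\inf_{\lambda>0,\,\eta\in\mathbb R}\mathbb E_{\hat P}\,\phi_{\lambda,\eta}(U)$, where*

$$\phi_{\lambda,\eta}(s)=\eta+\lambda\rho+\sup_{0\le u\le n^2}\{u(s-\eta)-\lambda f(u)\}.$$

*Each $\phi_{\lambda,\eta}$ is convex, nondecreasing and $n^2$-Lipschitz.*

*Proof.* The atoms of $\hat P$ have mass at least $n^{-2}$, so every likelihood ratio takes values in $[0,n^2]$. Apply the minimax theorem to the Lagrangian on this compact set. ∎

A *Bayes post-processing for $\phi$* chooses $\pi(p)\in\arg\min_a\sum_yp(y)\phi(\ell(a,y))$ for every $p\in\Delta_n$. The rule $\pi\circ\hat p$ then minimizes $\mathbb E_{\hat P}\,\phi(\ell(h(X),Y))$ over all rules $h$.

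## 3 Learning Guarantees for DRL

In §3.1 we construct a forecast that is accurate on rare events. In §3.2 we derive the main theorem and its optimality, and in §3.3 we treat larger label sets. The longer proofs are in the Appendix.

### 3.1 A Forecast That Is Accurate on Rare Events

A *test* is a measurable function $t:\mathcal X\times\Delta_n\times\mathcal Y\to[0,1]$. Write $Pt$ and $\hat Pt$ for the expectations of $t(X,\hat p(X),Y)$ under $P$ and $\hat P$.

**Theorem 3.** *Consider finitely many tests with weights $w_t>0$, $\sum_tw_t\le1$. The tests and weights may depend on $S_1$. There is a learner whose forecast satisfies, with probability at least $1-\delta$,*

$$\Big|\sqrt{Pt}-\sqrt{\hat Pt}\Big|\le C\sqrt{\frac{L\,(L+\log(1/w_t))}{n}}\qquad\text{for every test }t.\tag{5}$$

**Remark 4.** The tests may inspect the forecast itself. Because of the square roots, the error is nearly $1/n$ on the rarest events. The learner uses randomness during training, but its output is a fixed function of $x$.

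### 3.2 Excess Risk Bounds

Suitable tests ensure that no hypothesis looks much worse in the model than it really is.

**Proposition 5.** *There is a family of tests of total weight $1/2$, built from $\mathcal H$ and $S_1$, with the following property. If it is included in Theorem 3, then with probability at least $1-2\delta$,*

$$R_\tau(\hat P,h)\le R_\tau(P,h)+C\,\mathfrak R_{n'}(f,\rho)\qquad\text{for all tasks }\tau\text{ and all }h\in\mathcal H.$$

For $K=2$, identify a forecast value with the probability $v$ of label 1. Call $\pi$ *monotone for $\ell$* if $\ell(\pi(v),0)$ is nondecreasing in $v$ and $\ell(\pi(v),1)$ is nonincreasing in $v$. Let $\pi_\tau$ be any minimizer of $R_\tau(\hat P,\pi\circ\hat p)$ over this compact set of post-processings, and put $\hat h_\tau=\pi_\tau\circ\hat p$.

**Theorem 6.** *Let $K=2$. For every class $\mathcal H$, there is a learner that is given no task and outputs a forecast with the following property. With probability at least $1-\delta$, simultaneously for all tasks $\tau=(\ell,f,\rho)$, the rule $\hat h_\tau$ is $0$-plug-in and*

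$$R_\tau(P,\hat h_\tau)\le\inf_{h\in\mathcal H}R_\tau(P,h)+C\,\mathfrak R_{n'}(f,\rho),\tag{6}$$

$$\big|R_\tau(P,\hat h_\tau)-R_\tau(\hat P,\hat h_\tau)\big|\le C\,\mathfrak S_{n'}(f,\rho).\tag{7}$$

*Proof.* Apply Theorem 3, with $\delta/3$ in place of $\delta$, to the tests of Proposition 5 together with

$$\mathbb I\{p\ge v,\ y=0\},\qquad \mathbb I\{p\le v,\ y=1\},\qquad v\in\{0,1/n,\dots,1\}.$$

These additional tests share weight $1/2$ equally. If $\pi$ is monotone for $\ell$, every event $\{\ell(\pi(\hat p(X)),Y)>s\}$ is a disjoint union of at most two of these events. The square roots of its probabilities under $P$ and $\hat P$ therefore differ by at most $CL/\sqrt n$. Lemma 1(b), applied in both directions, gives (7).

Next we show that monotonicity costs nothing in the model. Fix $\phi=\phi_{\lambda,\eta}$ and $\epsilon>0$. Let $\pi$ be a Bayes post-processing for the strictly increasing function $\phi_\epsilon(s)=\phi(s)+\epsilon s$. For $v<v'$, put

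$$D_y=\phi_\epsilon(\ell(\pi(v'),y))-\phi_\epsilon(\ell(\pi(v),y)).$$

Optimality gives $(1-v)D_0+vD_1\ge0\ge(1-v')D_0+v'D_1$. Hence $D_0\ge0\ge D_1$, and $\pi$ is monotone. By Lemma 2, every rule $h$ satisfies

$$R_\tau(\hat P,\hat h_\tau)\le R_\tau(\hat P,\pi\circ\hat p)\le\mathbb E_{\hat P}\,\phi(\ell(h(X),Y))+\epsilon .$$

Taking the infimum over $\phi$ and $\epsilon$ shows that $\hat h_\tau$ is $0$-plug-in. Together with (7) and Proposition 5, this proves (6). ∎

**Remark 7.** Since one event covers all tasks, the task may be chosen after seeing the data. The theorem also covers the trade-off between expected loss and robustness. For $s\in(0,1]$, the objective $(1-s)\mathbb EU+sR_{f,\rho}[U]$ is the robust risk whose generator is $f((u-1+s)/s)$ for $u\ge1-s$ and $\infty$ otherwise.

To state optimality, let $\mathcal M_n(f,\rho)$ be the supremum over losses of the minimax expected excess risk from $3n$ examples. Here the learner is told the task and may output any rule. Recall that points $x_i$ are *$\gamma$-shattered* if there are levels $s_i$ such that, for every sign vector $\sigma$, some $h\in\mathcal H$ has $\sigma_i(h(x_i)-s_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}_\gamma$ be the largest number of such points.

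**Proposition 8.** *Let $K=2$, and let $\mathcal H$ be convex and symmetric. If $\mathrm{fat}_\gamma\ge d+1\ge2$, then for all $(f,\rho)$ and $\alpha\in(0,1]$,*

$$\mathcal M_n(f,\rho)\ge c\gamma\,G(\alpha)\min\{1,\sqrt{d/(\alpha n)}\}.\tag{8}$$

*Consequently, if $\mathrm{fat}_{\gamma_0}\ge2$, then $\mathcal M_n(f,\rho)\ge c\gamma_0L^{-8}\,\mathfrak R_{n'}(f,\rho)$.*

The comparison is in the worst case over losses. A particular loss may admit a faster rate.

### 3.3 More Than Two Labels

The proof of Theorem 6 uses the linear order of binary forecasts. Without it, we obtain the following.

**Theorem 9.** *Fix $K$, $\mathcal H$ and a loss $\ell$. There is a learner whose forecast has both properties below with probability at least $1-\delta$. All rules in the statement are post-processings of the forecast, computed from its histogram.*

*(a) For every $k>1$ and $\rho\ge0$, there is a $(2/n)$-plug-in rule for $(\ell,f_k,\rho)$ with excess risk at most $C\,\mathfrak R_{n'}(f_k,\rho)$.*

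*(b) For every $(f,\rho)$ and integer $1\le N\le n$, there is a $3N^{-2}$-plug-in rule with excess risk at most*

$$C\Big(\mathfrak R_{n'}(f,\rho)+N^{-2}+\mathfrak S_{\lceil n/(NL^3)\rceil}(f,\rho)\Big).$$

Let $\mathcal D$ be the set of pairs $(f,\rho)$ with $1/2\le f''\le3/2$ and $0<\rho\le1$. On $\mathcal D$, Cauchy–Schwarz gives $\mathfrak S_m\le\sqrt{5\log(em)/m}$. Taking $N=\lceil n^{1/5}\rceil$ makes the last two terms in (b) at most $CL^2n^{-2/5}$. This exponent cannot be improved.

**Theorem 10.** *Let $K=3$, $\mathcal X=[1/2,2/3]$, $\mathcal H=\{x\mapsto x,\ x\mapsto-x\}$, and $\ell=(W+2)/4$, where*

$$W(a,0)=\tfrac12-|a|,\qquad W(a,1)=2a,\qquad W(a,2)=-a.$$

*There is $c>0$ such that the following holds for all large $n$. Consider any learner that outputs a forecast and a rule for each $(f,\rho)\in\mathcal D$. For some $P$, with probability at least $1/2$, one of these rules either is not $cn^{-2/5}$-plug-in or has excess risk greater than $cn^{-2/5}$.*

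**Remark 11.** The lower bound allows forecasts with arbitrary values in the simplex, and rules that use the entire sample. By contrast, choosing the hypothesis with smaller empirical robust risk has excess risk $\tilde O(n^{-1/2})$ on $\mathcal D$. This follows from Lemma 1(b) and the relative deviation inequality in Appendix A. The gap is therefore the cost of requiring all decisions to be nearly optimal for one common forecast.

## 4 Example Bounds

We take $K=2$ and the three predictor classes of Zhou and Liu (2026), normalized so that $\|x\|_2\le1$:

- **Linear classifiers:** $x\mapsto\langle w,x\rangle$ with $\|w\|_2\le1$.
- **Gaussian reproducing kernel Hilbert space:** the unit ball, for any fixed bandwidth.
- **One-hidden-layer networks:** $x\mapsto\sum_ju_j\langle\alpha_j,x\rangle_+$ with $\|u\|_1\le1$ and $\|\alpha_j\|_2\le1$, of any width.

Each class is convex and symmetric, and satisfies $\mathcal R_m(\mathcal H)\le C/\sqrt m$ (Bartlett and Mendelson 2002).

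**Corollary 12.** *For each of these classes, with probability at least $1-\delta$, one forecast attains all of the following bounds, for every loss.*

| Uncertainty set | Excess risk |
|---|---|
| Cressie–Read, any $k>1$ and $\rho$ | $Cc_k(\rho)\,(L^6/n)^{1/(k_*\vee2)}$ |
| CVaR, any level $\alpha$ | $C\sqrt{L^5/(\alpha n)}$ |
| Kullback–Leibler, any $\rho$ | $C(1+\rho)/\log(2n')$ |

*Proof.* Here $\mathfrak R_m\le C\mathfrak S_m$. The first row follows from (3) and $\mathbb E M_m^{-1}\le\log(em)/m$. The second follows from $T_{M_m^{-1/2}}(\alpha)\le2\sqrt{\alpha/m}$. For the third, use $\mathfrak S_m\le m^{-1/4}+G(m^{-1/2})$ and $G(\alpha)\le(\rho+\log2)/\log(1/\alpha)$. ∎

These bounds do not depend on the dimension, the bandwidth or the width. For the hinge loss and a class scaled by $A$, they are multiplied by $1+A$. For a fixed class with $\mathrm{fat}_{\gamma_0}\ge2$ and fixed $\rho,\delta>0$, taking $\alpha=1/n$ in (8) shows that the Kullback–Leibler rate is optimal up to a constant.

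## 5 Related Work

Hu et al. (2018) observed that, for the 0–1 loss, a minimizer of the average error also minimizes every $f$-divergence robust risk. The example in §1 shows that this fails for other losses. Theorem 6 restores a common solution by replacing the classifier with a forecast. For general losses, the guarantees of Duchi and Namkoong (2021) and Zhou and Liu (2026) require separate training for each task. Our passage from Rademacher complexity to empirical sup-norm covers follows Srebro, Sridharan, and Tewari (2010).

Omnipredictors were introduced by Gopalan et al. (2022). The strategy of comparing the true distribution with a simulated one comes from outcome indistinguishability (Dwork et al. 2021; Gopalan et al. 2023). Okoroafor, Kleinberg, and Kim (2025) obtain nearly optimal additive guarantees using calibration on threshold events, which we also use. Gibbs and Tibshirani (2025) give deterministic omnipredictors for proper losses, and Liu, Luo, and Ratliff (2026) treat mixable proper losses online. Other extensions handle Lipschitz combinations of expectations (Hu et al. 2023) and a prescribed class of reweightings (Kim and Perdomo 2023). Problem (1) differs in two ways: it allows all reweightings of the joint law within a ball, and it need not be Lipschitz in event probabilities.

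The online step in Theorem 3 is a randomized form of defensive forecasting (Vovk, Takemura, and Shafer 2005). The idea of derandomizing through confidence sets at heavy inputs and independent rounding on cells is due to Noarov and Roth (2026). We add a truncation that preserves the square-root accuracy (5) under rounding.

## 6 Conclusion

With two labels, the loss, the divergence and the radius can all be chosen after training, at a logarithmic cost in the worst-case rate. With three labels and a fixed loss, the same upper bound holds for the Cressie–Read family, but not for all divergences. Our results are statistical: training enumerates covers and is not efficient in general. Efficient training and real-valued labels remain open.

## Appendix

### A Proof of Theorem 3

Each step below fails with probability $O(\delta)$. Rescaling $\delta$ changes only the constants. Put

$$\lambda=L/n,\qquad u_t=L+\log(1/w_t),\qquad \bar t(x,p)=\sum_yp(y)\,t(x,p,y).$$

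**Step 1: cells.** Identify $\mathcal X$ with a Borel subset of $\mathbb R$, and let $P_1$ be the empirical law of $S_1$. The relative deviation inequality for VC classes (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1) gives

$$\big|\sqrt{P(E)}-\sqrt{P_1(E)}\big|\le C_0\sqrt\lambda$$

simultaneously for all products $E$ of an interval, possibly a single point, with a set of labels. Condition on this event. The *cells* are the distinct inputs in $S_1$ and the open intervals, or gaps, that remain. Every gap has probability at most $C\lambda$.

Let $\nu_x=P_1(\{x\}\times\mathcal Y)$. Let $\mathcal Q(x)$ be the polytope of probability vectors $q$ satisfying

$$\big|\sqrt{\nu_xq(y)}-\sqrt{P_1(x,y)}\big|\le2C_0\sqrt\lambda\qquad\text{for all }y.$$

It contains the true conditional law of $Y$ given $x$. Let $\mathcal C(x)$ consist of the points of $\Delta_n$ within $\ell_1$-distance $K/n$ of $\mathcal Q(x)$.

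Take any forecast with $p(x)\in\mathcal C(x)$ for all $x$. For a test $t$ and a cell $I$, define

$$A_I=\mathbb E_P[t(X,p(X),Y)\,\mathbb I_I(X)],\qquad B_I=\mathbb E_P[\bar t(X,p(X))\,\mathbb I_I(X)].$$

Put $N_I=\nu_x\bar t(x,p(x))$ if $I=\{x\}$ is a sample point, and $N_I=0$ if $I$ is a gap. For some $C_1\ge1$,

$$\sqrt{A_I},\ \sqrt{B_I},\ \sqrt{N_I}\quad\text{differ pairwise by at most }C_1\sqrt\lambda.\tag{9}$$

For gaps this follows from their small mass. For sample points it follows from the triangle inequality in $\mathbb R^K$. In particular, $(A_I-B_I)^2\le C\lambda(A_I+B_I)$.

**Step 2: a randomized forecast.** Let $\eta$ range over the $O(\log n)$ numbers $\pm2^{-i}$ with $1/(4C_1n)\le|\eta|\le1/(2C_1)$. Split $w_t$ equally among them, obtaining weights $w_{t,\eta}$. Define

$$t^\eta=t\cdot\mathbb I\{\nu_x\bar t(x,p)\le\lambda/\eta^2\},\qquad D^{t,\eta}=\eta\,(t^\eta-\overline{t^\eta})-\eta^2\,\overline{t^\eta}.$$

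Then $|D^{t,\eta}|\le1$. Moreover $\mathbb E_{y\sim p}\exp D^{t,\eta}(x,p,y)\le1$, because $e^{\eta a}\le1+(\eta+\eta^2)a$ for $a\in[0,1]$.

Process $S_2=((X_s,Y_s))_{s\le n}$ in order, drawing a forecast value $p_s$ in each round. Consider the potential

$$\Phi_s=\sum_{t,\eta}w_{t,\eta}\exp\sum_{i\le s}D^{t,\eta}(X_i,p_i,Y_i).$$

Fix the past and an input $x$. If $Y_s\sim q\in\mathcal Q(x)$, choosing a nearest grid point to $q$ makes the expectation of $\Phi_s$ at most $(1+eK/n)\Phi_{s-1}$. By the minimax theorem, one distribution $\kappa_s(x)$ on $\mathcal C(x)$ achieves this for all $q\in\mathcal Q(x)$. Take the lexicographically first such distribution, which is measurable in $x$, and draw $p_s\sim\kappa_s(X_s)$.

It follows that $\mathbb E\Phi_n\le C$. Write $D_s=D^{t,\eta}(X_s,p_s,Y_s)$. Markov's inequality gives $\sum_sD_s\le Cu_t$ for all $(t,\eta)$.

Let $\mathbb E_s$ denote expectation given the rounds before $s$. The products $\prod_s\big(e^{-D_s}/\mathbb E_se^{-D_s}\big)$ have mean one. Markov's inequality for their weighted sum then gives $-\sum_s\log\mathbb E_se^{-D_s}\le Cu_t$ for all $(t,\eta)$.

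Now use $e^{-D}\le1-D+D^2$ and $D^2\le3\eta^2(t^\eta+\overline{t^\eta})$. Taking both signs of $\eta$, we obtain, for each $\eta>0$,

$$\Big|\frac1n\sum_s\mathbb E_s(t^\eta-\overline{t^\eta})\Big|\le\frac{4\eta}n\sum_s\mathbb E_s(t^\eta+\overline{t^\eta})+\frac{Cu_t}{n\eta}.\tag{10}$$

**Step 3: rounding.** Represent the kernel $n^{-1}\sum_s\kappa_s(x)$ as the law of $p(x,\omega)\in\mathcal C(x)$, with $\omega$ uniform on $[0,1]$. Draw an independent $\omega_I$ for each cell, and set $\hat p(x)=p(x,\omega_I)$ on $I$.

Fix $t$ and $\eta>0$. Call a cell *kept* if $N_I\le\lambda/\eta^2$. Thus $t^\eta=t$ on kept cells, and $t^\eta=0$ on the others. On a cell that is not kept, (9) gives $\sqrt\lambda\le2\eta\sqrt{B_I}$, and hence

$$|A_I-B_I|\le C\eta(A_I+B_I).\tag{11}$$

On a kept cell, (9) gives $A_I+B_I\le C\lambda/\eta^2$ and $|A_I-B_I|\le C\lambda/\eta$.

Let $Z$ and $\Sigma$ be the sums of $A_I-B_I$ and of $A_I+B_I$ over the kept cells. As functions of the seeds $\omega_I$, both are sums of independent variables. Inequality (10) states that $|\mathbb E_\omega Z|\le4\eta\,\mathbb E_\omega\Sigma+Cu_t/(n\eta)$. Bernstein's inequality and a weighted union bound give, for all $(t,\eta)$,

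$$|Z-\mathbb E_\omega Z|\le C\sqrt{\lambda u_t\,\mathbb E_\omega\Sigma}+C\lambda u_t/\eta,\qquad \mathbb E_\omega\Sigma\le2\Sigma+C\lambda u_t/\eta^2.$$

Therefore $|Z|\le C\eta\Sigma+C\lambda u_t/\eta$. Put $A=\sum_IA_I=Pt$ and $B=\sum_IB_I$. Adding (11), we get

$$|A-B|\le C\eta(A+B)+C\lambda u_t/\eta .$$

If $A+B\ge4C_1^2\lambda u_t$, choose $\eta$ within a factor two of $\sqrt{\lambda u_t/(A+B)}$. This gives $|\sqrt A-\sqrt B|\le C\sqrt{\lambda u_t}$. Otherwise that bound is immediate.

**Step 4: the model.** The quantity $\hat Pt$ is an average over $S_3$ of independent $[0,1]$-valued variables with mean $B$. Bernstein's inequality gives $|\sqrt{\hat Pt}-\sqrt B|\le C\sqrt{u_t/n}$ for all $t$, which proves (5). ∎

### B Proof of Proposition 5

We use the covering theorem of Alon et al. (1997). On any $N$ points and for $0<\gamma\le1$, the class $\mathcal H$ contains a $\gamma$-cover in the maximum norm whose log-cardinality is at most

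$$C\,(1+\min\{N,\mathrm{fat}_{c\gamma}\})\log^2(2N/\gamma).\tag{12}$$

For $1\le j\le\lceil\log_2n\rceil$, put

$$\gamma_j=2^{-j},\qquad d_j=\min\{2n,\mathrm{fat}_{c\gamma_j}\}+2^j,\qquad \lambda_j=Cd_jL^3/n.$$

Spreading $m$ inputs evenly over a shattered set and applying Khintchine's inequality gives $\mathcal R_m(\mathcal H)\ge c\gamma\min\{1,\sqrt{\mathrm{fat}_\gamma/m}\}$. Thus, for some $C_2\ge1$ and all $j,m$,

$$\gamma_j\min\{1,\sqrt{d_j/m}\}\le C_2r_m.\tag{13}$$

**Covers.** Let $\mathcal H_j\subset\mathcal H$ be a $\gamma_j$-cover on $S_1$ as in (12). For $h\in\mathcal H$, let $h_j$ be its representative, and let $B_j=\{x:|h(x)-h_j(x)|>5\gamma_j\}$. We claim that, with probability at least $1-\delta$,

$$P(B_j)\le\lambda_j\quad\text{and}\quad\hat P(B_j)\le\lambda_j\qquad\text{for all }h,j.\tag{14}$$

Suppose two hypotheses differ by at most $\gamma_j$ on $S_1$, and by more than $5\gamma_j$ on at least $s$ points of $S_3$. Pass to a $\gamma_j$-cover on the combined sample. Their representatives differ by at most $3\gamma_j$ on $S_1$, and by more than $3\gamma_j$ on those $s$ points. Under independent swaps between the two samples, this has probability at most $2^{-s}$ for each pair of representatives. A union bound with the integer $s=\lceil Cd_jL^2\rceil$ proves the claim for $\hat P$.

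A set of probability at least $s/n$ receives at least $s$ points of $S_3$ with probability at least $1/2$. So the claim for $P$ fails with at most twice that probability. This proves (14).

**Tests.** Let $\mathcal L_j$ be a $\gamma_j$-net of all losses in the uniform norm, with $\log|\mathcal L_j|\le C2^j$. Let $\mathcal U_0=\{0\}$, and let $\mathcal U_j$ consist of the functions

$$(x,y)\mapsto\big(\ell_j(h_j(x),y)-6\gamma_j\big)_+,\qquad \ell_j\in\mathcal L_j,\ h_j\in\mathcal H_j.$$

For $u_j\in\mathcal U_j$ and $u_{j-1}\in\mathcal U_{j-1}$, let $v_j$ be $u_j-u_{j-1}$ clipped to $[-24\gamma_j,24\gamma_j]$. The tests are the positive and negative parts of $v_j/(24\gamma_j)$. Divide the weight $1/2$ equally among levels, and then equally within each level. The error in (5) at level $j$ is then at most $\sqrt{\lambda_j}$.

**Chaining.** Fix $\ell$, $h\in\mathcal H$ and $\alpha\in(0,1]$. Let $V$ and $U$ denote $\ell(h(X),Y)$ under $P$ and $\hat P$, respectively, and put $m=\lceil\alpha n'\rceil$. By Lemma 1(a), it suffices to prove

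$$T_U(\alpha)\le T_V(\alpha)+C\alpha r_m.\tag{15}$$

This is trivial if $m=1$. Otherwise $m\le4\alpha n/L^5$.

Let $J$ be the largest $j\ge1$ with $\gamma_j>C_2r_m$. If there is none, take $J=0$ and $\gamma_0=1$. Since $r_m\ge n^{-1/2}$, we have $\gamma_J\le2C_2r_m$. For $1\le j\le J$, (13) gives $d_j<m$ and $\gamma_j\sqrt{d_j/m}\le C_2r_m$. Hence

$$\lambda_j\le C\alpha,\qquad \gamma_j\sqrt{\alpha\lambda_j}\le C\alpha r_m/L.\tag{16}$$

Let $\eta$ be the minimizer for $V$ described after (4), and set $u(x,y)=(\ell(h(x),y)-\eta)_+$. Then $P(u>0)\le\alpha$. Because $(\ell-\eta)_+$ is itself a loss, there are $u_j\in\mathcal U_j$ such that

$$(u-12\gamma_j)_+\le u_j\le u\qquad\text{outside }B_j.$$

This also holds for $j=0$, with $B_0=\emptyset$. Outside $B_j\cup B_{j-1}$, the clipping in $v_j$ is inactive, and $v_j=0$ wherever $u=0$. Both tests formed from $v_j$ therefore have $P$-mean at most $\alpha+2\lambda_j$. By (5) and (16),

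$$|\hat Pv_j-Pv_j|\le C\gamma_j\sqrt{\alpha\lambda_j}.$$

If $x$ lies in none of $B_1,\dots,B_J$, then $\sum_{j\le J}v_j=u_J$. If $B_i$ is the first of these sets containing $x$, then $\sum_{j<i}v_j=u_{i-1}$ is within $24\gamma_i$ of $u$. The remaining terms then sum to at most $48\gamma_i$ in absolute value. With $E=72\sum_{i\le J}\gamma_i\mathbb I_{B_i}$, we conclude that

$$(u-12\gamma_J)_+-E\le\sum_{j\le J}v_j\le u+E.$$

Taking expectations and using (14) and (16) gives $\hat P(u-12\gamma_J)_+\le Pu+C\alpha r_m$. Evaluating (4) for $U$ at $\eta+12\gamma_J$ proves (15). ∎

### C Proof of Proposition 8

By convexity and symmetry, half-differences of shattering functions belong to $\mathcal H$. They realize every sign pattern on $d+1$ points with margin $\gamma$ about zero. Use the loss

$$\ell(a,y)=\min\{\gamma,(\gamma-(2y-1)a)_+\}.$$

A rule whose sign has error probability $e$ has robust risk at least $\gamma G(e)$, with equality for the functions just described. Write $N=3n$ and $\mathcal M=\mathcal M_n(f,\rho)$. In both constructions below, one point has a fixed label and carries the remaining mass. The sign pattern on the other $d$ points is uniformly random.

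If $\alpha\le d/N$, spread mass $\alpha/2$ evenly over the $d$ points, with noiseless labels. Each point is unseen with probability at least $1/2$. So the expected fraction of wrong signs is at least $1/4$. Concavity of $G$ gives $\mathcal M\ge\gamma G(\alpha)/8$.

If $\alpha>d/N$, spread mass $\alpha$ evenly over the $d$ points, with label probabilities $1/2\pm\theta$, where $\theta=\frac18\sqrt{d/(\alpha N)}$. Sample laws for patterns that differ in one sign have Kullback–Leibler divergence at most $1/4$. By Pinsker's inequality, the expected fraction of wrong signs is again at least $1/4$. Concavity now gives

$$\mathcal M\ge\frac\gamma4\big(G(\alpha/2+\alpha\theta)-G(\alpha/2-\alpha\theta)\big)\ge\gamma\theta\big(G(\alpha)-G(\alpha/2)\big).$$

Apply this to $\alpha,\alpha/2,\dots$ until the first case applies, and sum the geometric series. The result is $\gamma G(\alpha)\le C\mathcal M\sqrt{\alpha N/d}$, which proves (8).

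Dudley's entropy bound and (12) give, for $m\le n$,

$$r_m\le CL^2\sup_{0<\gamma\le1}\gamma\min\{1,\sqrt{(1+\mathrm{fat}_\gamma)/m}\}.$$

Apply (8) with $\alpha=m/n$ at each scale where $\mathrm{fat}_\gamma\ge2$. For the other scales, apply it at $\gamma_0$ with $d=1$. This yields $G(m/n)\,r_m\le CL^2\mathcal M/\gamma_0$. Finally, splitting the values of $M_{n'}$ into dyadic blocks and using concavity of $G$ gives

$$\mathfrak R_{n'}\le CL\,\frac n{n'}\max_{m\le n}G(m/n)\,r_m\le CL^8\mathcal M/\gamma_0.\qquad∎$$

### D Proof of Theorem 9

We build small sets of post-processings that contain a nearly optimal rule for every model. Additive constants do not affect Bayes post-processings, so we approximate the functions $\phi$ of Lemma 2 up to constants.

**Cressie–Read divergences.** Here $\phi'(s)=\min\{n^2,(as+b)_+^\theta\}$ with $a,\theta>0$. The difference of two such functions changes sign at most three times. Indeed, where both untruncated functions are positive, the derivative of their log-ratio vanishes at most once or identically. Hence the family has pseudo-dimension at most four.

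By Haussler (1995), a $[0,B]$-valued family of pseudo-dimension at most four has $L_1$ covering number at most $(CB/\epsilon)^4$ at radius $\epsilon\le B$, for every probability measure. Integrating on $[0,1]$ gives a uniform $1/n$-net for the functions $\phi$, of size at most $n^C$. Let $\Pi_0$ contain one Bayes post-processing for each member of the net. By Lemma 2, the best element of $\Pi_0$ in the model is $(2/n)$-plug-in.

**All divergences.** Fix $N$ and $\phi$, and let $\phi'$ denote the right derivative. Cut $[0,1]$ at the multiples of $1/N$ and wherever $1+\phi'$ crosses a power of $1+1/N$. There are $O(N\log n)$ pieces. On each piece, the chord exceeds $\phi(s)$ by at most

$$N^{-2}(1+\phi'(s))\le N^{-2}+\phi(s+N^{-2})-\phi(s).$$

After subtracting $\phi(0)$, the interpolant is a maximum of $O(N\log n)$ affine functions with coefficients bounded by $n^2$. Round these coefficients up to multiples of $1/(2n^2)$. Up to an additive constant, this produces one of at most $\exp(CNL^2)$ functions $\phi_N$, and

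$$\phi(s)\le\phi_N(s)\le\phi(s+N^{-2})+2N^{-2}\qquad(0\le s\le1).$$

Let $\Pi_N$ contain one Bayes post-processing for each of them. If $\pi$ is the one for $\phi_N$, then every rule $h$ satisfies

$$R_\tau(\hat P,\pi\circ\hat p)\le\mathbb E_{\hat P}\,\phi_N(\ell(h(X),Y))\le\mathbb E_{\hat P}\,\phi\big(\ell(h(X),Y)+N^{-2}\big)+2N^{-2}.$$

Taking the infimum over $\phi$ shows that the best element of $\Pi_N$ is $3N^{-2}$-plug-in.

**Tests.** To the tests of Proposition 5, add $\mathbb I\{\ell(\pi(p),y)>s\}$ for all $s$ and all $\pi\in\Pi_0\cup\dots\cup\Pi_n$. Each $\pi$ gives at most $K|\Delta_n|+1\le n^C$ distinct tests. Divide the remaining weight equally among the $n+1$ families, and equally within each.

By Theorem 3 and Lemma 1(b), the true robust risk exceeds the model's by at most $C\mathfrak S_{n'}$ on $\Pi_0$, and by at most $C\mathfrak S_{\lceil n/(NL^3)\rceil}$ on $\Pi_N$. Combine this with the plug-in property and Proposition 5, noting that $1/n\le\mathfrak R_{n'}$. Rescaling $\delta$ proves both parts. ∎

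### E Proof of Theorem 10

Suppose the theorem is false. Then, along a sequence $n\to\infty$, there are learners that for every $P$ meet both requirements on all of $\mathcal D$, with accuracy $\epsilon=o(n^{-2/5})$ and probability greater than $1/2$. Put $m=\lceil n^{1/5}\rceil$, and choose $\gamma=o(n^{-2/5})$ with $\epsilon=o(\gamma)$. Then

$$\gamma m^2\to0,\qquad n\gamma^2/m\to0.$$

Robust risk commutes with increasing affine maps, so we work with $W$ in place of $\ell$. Write a rule as $a=\sigma|a|$ with $\sigma(x)\in\{\pm1\}$.

**Step 1: the distributions.** Let $X$ be uniform on $m$ points of $\mathcal X$ with spacing $1/(6m)$, and let $\|\cdot\|$ be the corresponding $L_2$ norm. Call a rule *near* if $\||a|-X\|\le c_0$.

For a small absolute constant $c_0$, every near rule has $\mathrm{sd}(W)\ge c_0$ under every joint law whose input marginal is at most twice the uniform one. Indeed, $W(\sigma X,Y)$ always equals one of five affine functions of $X$, each with slope at least one in absolute value. So it lies in any interval of length $2t$ with probability at most $10(12t+1/m)$. Replacing $\sigma X$ by $a$ changes the standard deviation by at most $3c_0$.

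For a large constant $\kappa$, put $q(x)=2x/(\kappa+\frac12+x)$. For $\theta\in\{\pm1\}^m$, let $P_\theta$ have conditional label probabilities

$$\Big(q(x),\ \ \frac{1-q(x)+\gamma\theta_x}3,\ \ \frac{2(1-q(x))-\gamma\theta_x}3\Big).$$

Let $P_0$ be the law with $\gamma=0$. Under $P_0$, the mean $\mu_0$ and standard deviation $s_0$ of $W^\sigma:=W(\sigma X,Y)$ do not depend on the signs $\sigma(\cdot)$. Set $b=s_0/(\kappa+\mu_0)$. Under any joint law, define

$$F=\mathbb EW+b\,\mathrm{sd}(W),\qquad \lambda=\mathrm{sd}(W)/b,\qquad \xi_W=1+(W-\mathbb EW)/\lambda.$$

Fix $\kappa$ so large that $b\le c_0/16$. For near rules, $\xi_W\in[3/4,5/4]$. The derivative of $F$ in $\mathbb EW$, with $\mathbb EW^2$ held fixed, also lies in $[3/4,5/4]$. Both $b$ and $\lambda$ are bounded above and away from zero.

**Step 2: perturbed divergences.** Let $\psi$ be smooth, with $\|\psi^{(i)}\|_\infty=O(\gamma m^i)$ for $i=0,1,2$. Let $R_\psi$ be the robust risk for the constraint

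$$\mathbb E\big[\tfrac12(\xi-1)^2-\psi(\xi)\big]\le b^2/2 .$$

Its generator is $\frac12(t-1)^2-\psi(t)+\psi(1)+\psi'(1)(t-1)$, and its radius is $b^2/2+\psi(1)$. This pair belongs to $\mathcal D$ for large $n$. Uniformly over near rules and the joint laws of Step 1,

$$R_\psi=F+\lambda\,\mathbb E\psi(\xi_W)+o(\gamma).\tag{17}$$

For the upper bound, every feasible $\xi$ satisfies

$$\mathbb E\xi W\le F+\lambda\,\mathbb E\psi(\xi)-\frac\lambda2\mathbb E(\xi-\xi_W)^2\le F+\lambda\,\mathbb E\psi(\xi_W)+\frac\lambda2\|\psi'\|_\infty^2 .$$

For the lower bound, take $\xi=1+(1+t)(\xi_W-1)$, with $t=O(\gamma)$ chosen to make the constraint an equality. Then $tb^2=\mathbb E\psi(\xi_W)+o(\gamma)$, and the objective equals $F+\lambda tb^2$.

**Step 3: the true risk.** Under $P_0$, write $W=W^\sigma+(|a|-X)D$, where $D$ takes the values $(-1,2\sigma,-\sigma)$ on the three labels. We have $\xi_{W^\sigma}=(\kappa+W^\sigma)/(\kappa+\mu_0)$. The choice of $q$ gives $\mathbb E[\xi_{W^\sigma}D\mid X]=0$. Hence $\mathbb E\,\xi_{W^\sigma}W=F_*:=\mu_0+bs_0$.

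Let $W^\perp$ be the component of $W$ orthogonal to $1$ and $W^\sigma$ in $L_2(P_0)$. Then

$$F-F_*=b\Big(\mathrm{sd}(W)-\frac{\mathrm{Cov}(W,W^\sigma)}{s_0}\Big)\ge c\,\mathbb E(W^\perp)^2\ge c\,\||a|-X\|^2.\tag{18}$$

The last inequality holds because, for each $x$, the vectors $1,W^\sigma,D\in\mathbb R^3$ are uniformly linearly independent and all label probabilities are bounded below.

For near rules, $R_0(P_0,a)=F$. Since $R_0$ is convex in $|a|$ for fixed signs, every other rule has $R_0(P_0,a)\ge F_*+c$.

Also, $|R_\psi(P_\theta,a)-R_0(P_0,a)|=O(\gamma)$ for every rule. Indeed, $dP_\theta/dP_0=1+O(\gamma)$, so a law feasible for either problem violates the other constraint by $O(\gamma)$. Mixing it with the center of the other ball, with weight $O(\gamma)$, restores feasibility.

Consequently, every rule with excess risk $O(\epsilon)$ satisfies

$$\||a|-X\|=O(\sqrt\gamma).\tag{19}$$

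Passing from $P_0$ to $P_\theta$ changes the first two moments of $W$ by $\gamma\,\mathbb E[\theta a]$ and $\gamma\,\mathbb E[\theta a^2]$. Moreover $\|\psi'\|_\infty\sqrt\gamma=o(\gamma)$. Thus (17) and (18) give, for rules satisfying (19),

$$R_\psi(P_\theta,a)\ge C_\theta+\beta\gamma\,\mathbb E[\theta\sigma X]+\lambda_0\,\mathbb E_{P_0}\psi(\xi_{W^\sigma})-o(\gamma).\tag{20}$$

Here $\lambda_0=s_0/b$, $\beta=1-b\mu_0/s_0\ge3/4$, and $C_\theta$ does not depend on the rule. Equality holds up to $o(\gamma)$ for $a=\pm X$.

**Step 4: the forecast must be nearly indifferent between the signs.** Fix a small constant $\zeta>0$. The constants in $O(\cdot)$ below do not depend on $\zeta$. Let $\psi_\pm(t)=\pm\zeta^2\gamma(t-1)^3$ on $[0,2]$, cut off smoothly beyond. Let $a^\pm$ be the learner's rules for these two tasks, with signs $\sigma^\pm$.

Draw $\theta$ uniformly. Its mutual information with the sample is $O(n\gamma^2)=o(m)$. For fixed $\sigma$, the quantity $\mathbb E[\theta\sigma X]$ is sub-Gaussian in $\theta$ with variance proxy $1/m$. The Donsker–Varadhan inequality therefore shows that $\mathbb E[\theta\sigma^\pm X]$ and $\mathbb E[\theta X]$ tend to zero in probability. Also, with probability tending to one, the input marginal of $\hat P$ is within a factor two of uniform. Fix an outcome on which the learner succeeds, these three quantities are $o(1)$, and the marginal bound holds.

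For $\psi_\pm$, the part of the $\psi$-term in (20) that depends on $\sigma$ is

$$\pm2\zeta^2\gamma\lambda_0^{-2}\,\mathbb E[(1-q(X))X^3\sigma].$$

Compare $a^+$ with the hypothesis $-X$, and $a^-$ with $X$. It follows that $\sigma^+=-1$ and $\sigma^-=1$ on a set $B$ of probability $1-o(1)$. By (19), we may also require $1/4\le|a^\pm|\le3/4$ on $B$.

Now work in the model, and write $\hat F$ for $F$ there. Let $z(x)=2\hat p(x)(1)-\hat p(x)(2)$ and $\sigma^0=-\mathrm{sign}(z)$, with ties resolved arbitrarily. The signs of a rule do not affect $\mathbb E_{\hat P}W^2$. They affect $\mathbb E_{\hat P}W$ only through the term $\mathbb E_{\hat P}[az]$. Compare the learner's rule $a$ for $\psi$ with $\sigma^0|a|$. The plug-in property and (17) give

$$\mathbb E_{\hat P}\big[|az|\,\mathbb I\{\sigma\ne\sigma^0\}\big]=O(\|\psi\|_\infty)+o(\gamma).\tag{21}$$

At each point of $B$, one of $\sigma^\pm$ differs from $\sigma^0$. Hence

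$$\mathbb E_{\hat P}\big[|z|\,\mathbb I_B\big]=O(\zeta^2\gamma)+o(\gamma).\tag{22}$$

We may further assume that $\hat p(x)(0)\le0.9$ on $B$. To see this, let $B'\subset B$ be the set where it fails, and increase $|a^+|$ by $c_0/2$ on $B'$. The new rule is near. Denote its loss by $W'$. Then $\hat F$ changes by at most

$$\mathbb E_{\hat P}\,\xi_{W'}(W'-W)\le\frac{c_0}2\Big(-0.9\cdot\frac34+0.1\cdot2\cdot\frac54\Big)\hat P(B').$$

The plug-in property and (17) force $\hat P(B')=O(\gamma)$, so we remove $B'$ from $B$.

**Step 5: a divergence that selects the wrong signs.** Let $\hat\mu$ and $\hat\lambda$ be the values of $\mathbb EW$ and $\lambda$ for the rule $\sigma^0X$ in the model. The numbers $\pm x$, $\pm2x$ and $\frac12-x$, for $x$ in the support, are separated by at least $1/(6m)$. A sum of disjoint smooth bumps therefore gives a function $\Psi$ with $\|\Psi^{(i)}\|_\infty=O(\zeta\gamma m^i)$ and

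$$\Psi(W(\sigma x,y))=-\zeta\gamma\,\mathbb I\{\sigma=\theta_x,\ y\ne0\}.$$

Set $\psi(t)=\Psi(\hat\mu+\hat\lambda(t-1))/\hat\lambda$. The learner succeeds on all of $\mathcal D$, so its guarantee applies to this task. Let $a=\sigma|a|$ be its rule. Let $a'$ be obtained from $a$ by setting the signs equal to $\theta$ on $B$.

By (19), (21) and (22), both rules have model parameters $(\mathbb EW,\lambda)$ within $O(\sqrt\gamma)$ of $(\hat\mu,\hat\lambda)$. Thus (17) gives

$$R_\psi(\hat P,a)=\hat F(a)+\mathbb E_{\hat P}\Psi(W(\sigma X,Y))+o(\gamma),$$

and likewise for $a'$. By (22), $\hat F(a')-\hat F(a)\le O(\zeta^2\gamma)+o(\gamma)$. Since $a$ is $\epsilon$-plug-in,

$$-o(\gamma)\le R_\psi(\hat P,a')-R_\psi(\hat P,a)\le O(\zeta^2\gamma)-0.1\,\zeta\gamma\,\hat P(B\cap\{\sigma\ne\theta\})+o(\gamma).$$

So $\sigma=\theta$ outside a set of probability $O(\zeta)+o(1)$, and therefore $\mathbb E[\theta\sigma X]\ge\frac12-O(\zeta)-o(1)$. Compare $a$ with the hypothesis $X$ in (20). Since $\mathbb E[\theta X]=o(1)$ and $\|\psi\|_\infty=O(\zeta\gamma)$,

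$$R_\psi(P_\theta,a)-R_\psi(P_\theta,X)\ge\gamma\big(\tfrac38-O(\zeta)-o(1)\big).$$

For small $\zeta$ and large $n$, the right-hand side is at least $\gamma/4$. This contradicts the excess risk bound $\epsilon=o(\gamma)$. ∎
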